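# Limits to Estimating the Prediction Error of Support Vector Machine Classifiers with the RBF Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang and Cai (2008) constructed root-$n$ confidence intervals for the expected prediction error of support vector machines (SVMs) with finite-dimensional kernels, and left the RBF kernel open. We show that their results do not extend to it. We consider two normal classes on the real line, any fixed bandwidth, and regularization $\lambda_n\propto n^{-a}$ with $0<a<2$. First, the excess prediction error lies between two negative powers of $\log n$. Second, when each cross-validation fit uses the regularization belonging to its own sample size, the coverage of the perturbation-resampling interval tends to zero along a subsequence. Third, no other estimator restores the root-$n$ rate near this model. Over arbitrarily small smooth reweightings of the input density, with $P(Y\mid X)$ known, the minimax error is at least $n^{-(1-a\kappa)/2-\varepsilon}$ for every $\varepsilon>0$. Here $\kappa\in(0,1/2)$ is an explicit function of the bandwidth. For each estimator, the same bound holds infinitely often at one fixed smooth distribution.

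**Keywords:** $K$-fold cross-validation, minimax lower bound, perturbation-resampling, prediction errors, support vector machine

## 1. Introduction

An error rate reported for an SVM is of limited use without a measure of its uncertainty. For finite-dimensional kernels, Jiang et al. (2008) proved that the training and cross-validated errors are asymptotically normal around the expected prediction error. They also gave a resampling procedure for interval estimation. Their theory allows the regularization parameter to vanish, and their simulations keep the cost parameter fixed. They note in their Section 5 and Appendix B that the argument does not cover the RBF kernel.

Later positive results need further restrictions. Koo et al. (2008) treat the linear SVM. Hable (2012) and Christmann and Hable (2013) obtain asymptotic normality and bootstrap consistency for general kernels, but with smooth losses and regularization bounded away from zero. The central limit theorems of Austern and Zhou (2020) and Bayle et al. (2020) assume stability of the algorithm.

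The known negative results do not settle the question either. Luo and Barber (2024) show that the expected error of an algorithm is harder to assess than the error of a fitted model. Their bounds apply to procedures that treat the algorithm as a black box. Nachum et al. (2025, 2026) give worst-case lower bounds for cross-validation, and Antos et al. (1999) give lower bounds for estimating the Bayes error. Gaussian kernels of fixed width are known to approximate nonsmooth functions only logarithmically fast (Smale and Zhou, 2003). This does not bound the classification error from below, since that error can decay exponentially for an SVM (Cabannes and Vigogna, 2023).

In this article, we answer the question negatively. We use the simulation model of Jiang et al. (2008, Section 4.1), with one input and unit variance. We show that their interval fails on this model along a subsequence of sample sizes. We then prove a lower bound for all estimators, including those that use full knowledge of the algorithm and of $P(Y\mid X)$. The bound holds in every smooth neighborhood of the model, and Table 1 gives its exponent. To our knowledge, no earlier result excludes root-$n$ estimation of the expected error of this SVM over such a class.

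| Kernel parameter $\gamma$ | 0.1 | 0.5 | 1 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa$ | 0.341 | 0.438 | 0.465 | 0.496 | 1/2 |
| $(1-\kappa)/2$ | 0.329 | 0.281 | 0.268 | 0.252 | 1/4 |

Table 1: With kernel $e^{-\gamma(x-x')^2}$ and a fixed cost parameter, no estimator has a rate exponent above $(1-\kappa)/2$ throughout a neighborhood of the model.

## 2. Estimating the Prediction Error with the RBF Kernel

In this section, we specify the model and recall the estimators.

### 2.1 Notation and Construction of the Classifier

Under $P_1$, the label $Y$ is uniform on $\{-1,1\}$ and $X\mid Y\sim N(Y,1)$. For a measurable weight $u:\mathbb R\to[2/3,4/3]$, let $P_u$ be the probability measure proportional to $u(x)\,dP_1(x,y)$. Every $P_u$ satisfies $P(Y=1\mid X=x)=1/(1+e^{-2x})$, so its Bayes rule is $\operatorname{sign}x$.

Fix $\gamma>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K(x,x')=e^{-\gamma(x-x')^2}$, and let $\mathcal F=\mathcal H+\mathbb R$. Norms and inner products on $\mathcal F$ ignore the intercept. Given $n$ independent observations, $\hat f$ is any measurable choice of minimizer over $\mathcal F$ of

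$$\frac1n\sum_{i=1}^n\big\{[1-Y_if(X_i)]_++\lambda_n\|f\|^2\big\},\qquad \lambda_n=\lambda_1n^{-a}. \tag{1}$$

We assume throughout that $\lambda_1>0$ and $0<a<2$. A fixed cost parameter $1/(2n\lambda_n)$ corresponds to $a=1$.

### 2.2 Point and Interval Estimators

With $\operatorname{sign}0=1$, put

$$D(f)=E|Y-\operatorname{sign}f(X)|,\qquad D_0=E\,D(\hat f).$$

The target of inference is $D_0$, which depends on $n$ and $u$. We write $D_{\min}$ for the error of the Bayes rule, $\hat D$ for the training error of $\hat f$, and $\hat{\mathcal D}$ for the $K$-fold cross-validated error. The number $K\ge2$ is fixed, and fold sizes differ by at most one. A fit to $n'$ observations uses $\lambda_{n'}$, so for $a=1$ all fits share one cost parameter.

Perturbation-resampling multiplies the summands of (1) by independent standard exponential variables $G_i$. With $f^*$ the resulting minimizer, let

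$$W^*=n^{-1/2}\sum_{i=1}^nG_i\{|Y_i-\operatorname{sign}f^*(X_i)|-\hat D\}.$$

If $\hat\xi_\alpha$ is the $\alpha$-quantile of $W^*$ given the data, the interval of Jiang et al. (2008) is

$$[\hat{\mathcal D}-n^{-1/2}\hat\xi_{1-\alpha/2},\ \hat{\mathcal D}-n^{-1/2}\hat\xi_{\alpha/2}]. \tag{2}$$

## 3. Limits of Interval Estimators for the Prediction Error

In this section, we describe the results and their causes. Formal statements and proofs are in the appendices.

### 3.1 Large Sample Behavior of the Prediction Error

The function $xe^{-\gamma x^2}$ belongs to $\mathcal H$ and gives the Bayes rule exactly. Nevertheless, **Theorem 1** of Appendix B shows that

$$(\log n)^{-C}\le D_0-D_{\min}\le C/\log n .$$

The cause is an oscillation of the population solution. To reduce the hinge loss near the origin, it oscillates in the tails with an amplitude close to the reciprocal of the density. It therefore has the wrong sign already at distance $O(\sqrt{\log\log n})$ from the origin. Cabannes and Vigogna (2023, Appendix C) remark on a Runge-type effect in experiments with this kernel. Appendix A proves such an effect for our model.

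### 3.2 Coverage of the Perturbation-Resampling Interval

On so slow a learning curve, leaving out one fold changes the expected error by at least a negative power of $\log n$ infinitely often. Both endpoints of (2) are much closer than this to $\hat{\mathcal D}$. **Theorem 2** of Appendix C concludes that the coverage tends to zero along a subsequence, at every nominal level. It also shows that

$$\hat D-D(\hat f)=O_p(n^{-1/2}\log n). \tag{3}$$

Thus the error of the fitted classifier remains easy to estimate.

### 3.3 A Lower Bound for All Estimators

One might try to repair (2) by correcting the bias, by using the same $\lambda_n$ in all folds, or by leaving out one observation at a time. **Theorem 3** of Appendix D shows that no repair gives the root-$n$ rate throughout a neighborhood of $P_1$. Put

$$\beta=\sqrt{1+4\gamma},\qquad \kappa=\Big(\beta\log\frac{\beta+1}{\beta-1}\Big)^{-1}\in(0,1/2). \tag{4}$$

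For every estimator there is a fixed smooth $u$, as close to $1$ as we wish, at which the error reaches $n^{-(1-a\kappa)/2-\varepsilon}$ with probability at least $1/2-o(1)$ along a subsequence.

The reason is that the oscillation extends to $x\approx\sqrt{2a\kappa\log n}$, where only about $n^{1-a\kappa}$ observations lie. Reweighting that region moves the decision boundary in a region of probability $n^{-o(1)}$. The precision with which $D_0$ can be estimated is therefore limited by those few observations.

By (3), the expected error is polynomially harder to estimate than the error of the fitted classifier. This contrasts with linear least squares, where cross-validation tracks the expected error more closely (Bates et al., 2024).

## 4. Discussion

Finite dimensionality cannot be dropped from the theory of Jiang et al. (2008), even for smooth positive densities with normal tails. In our model, (3) suggests $D(\hat f)$ as the more accessible target.

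Our results are asymptotic. They concern one input variable, a fixed bandwidth and deterministic regularization. Shrinking bandwidths can give polynomial learning rates (Steinwart and Scovel, 2007) and are not covered. We do not prove that the exponent in Theorem 3 is attained. The fixed distribution in that theorem depends on the estimator, whereas Theorems 1 and 2 hold at $P_1$ itself.

## Appendix A. Oscillation of the Population Solution

Let $\lambda$ be sufficiently small. Write $L=\log(1/\lambda)$, $z=x+iy$ and $s(x)=\operatorname{sign}x$, and let $|E|$ denote the Lebesgue measure of a set $E$. We now allow any measurable weight $1/2\le u\le2$, normalized or not. This includes the normalized versions of the weights in Section 2.

Positive constants $c,C$ may change from line to line and may depend on parameters declared fixed. They never depend on $u$ or $\lambda$. The exponent $\theta\in(0,1]$ depends only on $\gamma$ and $a$, and may be decreased finitely often.

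Put

$$q(x)=e^{-x^2/2},\qquad w(x)=q(x)e^{-|x|},\qquad p_\pm(x)=c_0u(x)q(x)e^{\pm x},$$

where $c_0=(8\pi e)^{-1/2}$. Then $p_\pm$ are the densities of $u\,dP_1$ on the two classes. Let $A=\lceil4\sqrt{L/\min(a,1)}\rceil$. The mass outside $[-A,A]$ is at most $\lambda^{7/\min(a,1)}$.

By Steinwart et al. (2006), $\mathcal H$ consists of the entire functions, real on $\mathbb R$, for which

$$\|h\|^2=\frac{2\gamma}{\pi}\iint|h(z)|^2e^{-4\gamma y^2}\,dx\,dy<\infty. \tag{5}$$

We have $|h(z)|\le\|h\|e^{2\gamma y^2}$. In terms of the Fourier transform, $\|h\|^2$ is a constant multiple of $\int|\hat h(\xi)|^2e^{\xi^2/4\gamma}d\xi$.

For $g\in\mathcal F$ define

$$J(g)=\int\big([1-g]_+p_++[1+g]_+p_-\big)+\lambda\|g\|^2,\qquad N(g)=\sqrt\lambda\|g\|+\int|g|w.$$

Since $[1-g]_++[1+g]_+\ge|g|$, the bound $J(g)\le3$ implies $N(g)\le C$. The intercept of $g$, the function $g(z)e^{-2\gamma y^2}$, and $g'$ on $\mathbb R$ are all bounded in modulus by $C\lambda^{-1/2}N(g)$.

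The functional $J$ is convex, continuous and coercive. We let $f=h+b$ denote any minimizer, so that $J(f)\le J(0)\le2$.

**Lemma 1** For $g\in\mathcal F$, real $x$ and $|y|\le\sqrt L$,

$$|g(x+iy)|\,w(x)\le C\sqrt L\,e^{C\sqrt L|y|}N(g).$$

For fixed $j$ and $|x|\le2A$, we have $|g^{(j)}(x)|\,w(x)\le CL^{(j+1)/2}N(g)$.

**Proof.** Take $N(g)=1$, fix $x_0$, and let $F(z)=g(z)e^{-z^2/2-(z-x_0)^2}$. The integral of $|F|$ is at most $Ce^{|x_0|}$ on the real line, and at most $C\lambda^{-1/2}e^{Cy^2}$ on the horizontal line at height $y$. Shifting the contour gives

$$|\hat F(\xi)|\le Ce^{|x_0|}\min(1,\lambda^{-1/2}e^{-c\xi^2}).$$

Fourier inversion at $x_0+iy$ proves the first claim. Cauchy's estimate on a disc of radius $L^{-1/2}$ proves the second. ■

**Lemma 2** Suppose $J(g)\le J(f)+1/L$. Then $\int|p_+-p_-|\,[1-sg]_+\le C/L$. Moreover, $|g'|\ge1/4$ on a subset of $[-1,1]$ of measure at least $c/L$, and each of $g-1$, $g$, $g+1$ has at most $CL$ zeros in $[-A,A]$.

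**Proof.** Take a Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$. Let $\Omega^2=2\gamma L$, and let $g_0$ be the convolution of $s1_{[-A,A]}$ with $\Omega\varphi(\Omega\,\cdot)$. Then $|g_0|\le1$ and $\|g_0\|^2\le CA\lambda^{-1/2}$. Also $|g_0-s|\le C(1+\Omega|x|)^{-3}$ for $|x|\le A/2$. Since $|p_+-p_-|\le C|x|$,

$$J(g_0)-2\int\min(p_+,p_-)=\int|p_+-p_-||g_0-s|+\lambda\|g_0\|^2\le C/L.$$

The integrand of $J(g)$ exceeds $2\min(p_+,p_-)$ by at least $|p_+-p_-|[1-sg]_+$. This proves the first claim.

Consequently $g>1/2$ somewhere in $[1/2,1]$, and $g<-1/2$ somewhere in $[-1,-1/2]$. The second claim follows because $|g'|\le CL$ on $[-1,1]$. The third follows from Jensen's formula centered at one of these two points, since $|g|\le e^{CL}$ on $|z|\le5A$. ■

In particular, $f$ is analytic and nonconstant, so its level sets are null. Differentiating $J$ gives

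$$\int\phi\mu=2\lambda\langle f,\phi\rangle\qquad(\phi\in\mathcal F), \tag{6}$$

where

$$\mu=uM_f,\qquad M_f=c_0q\big(e^x1\{f<1\}-e^{-x}1\{f>-1\}\big).$$

Almost everywhere, $\mu$ has the sign of $s-f$, and $c\min(1,|x|)w\le|\mu|\le Cwe^{2|x|}$.

By (6), $2\lambda h=\int\mathcal K(\cdot,t)\mu(t)\,dt$. Hence $|h(z)|\le C\lambda^{-1}e^{\gamma y^2-cx^2}$. Using also Cauchy's estimate with radius $1/(1+|z|)$, we get

$$\Big(|h(z)|+\frac{|h'(z)|}{1+|z|}\Big)e^{-2\gamma y^2}\le C\min(\lambda^{-1/2},\lambda^{-1}e^{-c|z|^2}). \tag{7}$$

We will apply (6) to functions having the sign of $\mu$. This idea is classical in $L^1$ approximation (Pinkus, 1989). The next lemma produces such functions while controlling their norms.

**Lemma 3** Let $E\subset[-A,A]$ be a finite union of disjoint open intervals, each with one marked endpoint. Suppose $g\in\mathcal H$ vanishes at each marked point to an order at least the number of its marks. Then there is a real rational function $R$, negative on $E$ and positive on the rest of $\mathbb R$ apart from the endpoints, such that $\Phi=gR$ lies in $\mathcal H$ and:

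1. $\|\Phi\|\le CA^2\|g\|$.
2. $|\Phi(z)|\le C(A/\rho)^2\max_{|z'-z|=\rho}|g(z')|$ for $0<\rho\le1$.
3. For $t\ge2$, we have $t^{-2}\le|R|\le t^2$ outside a set of measure $CA/t$.

**Proof.** For disjoint intervals $(a_j,b_j)$, let $R_0=\prod(z-b_j)/(z-a_j)$. After cancellation its zeros and poles interlace. Thus

$$R_0=1-\sum\frac{v_j}{z-a_j},\qquad \frac1{R_0}=1+\sum\frac{v_j'}{z-b_j},$$

with nonnegative coefficients whose sums are at most $2A$. Both functions are bounded in modulus by $1+2A/|y|$.

Let $R$ be the product $R_0$ for the left-marked intervals divided by the product for the right-marked intervals. Then $\Phi$ is entire. Claim 3 follows from the identity of Boole (1857): for $v_j\ge0$, the set where $|\sum v_j/(x-a_j)|>t$ has measure $2\sum v_j/t$.

The mean of $\log(1+2A/|y|)$ on any circle of radius $\rho$ is at most $\log(CA/\rho)$. Subharmonicity of $\log|\Phi|$ therefore gives claim 2.

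For claim 1, use (5). On $|y|\ge1$ we have $|R|\le CA^2$. On $|y|<1$, claim 2 and the mean value inequality give $|\Phi(z)|^2\le CA^4\iint_{|z'-z|\le2}|g|^2$. ■

**Lemma 4** We have $\lambda\|f\|^2\ge L^{-C}$. For $|T|\le L^{0.45}$, $v\in\mathbb R$ and $\eta>0$,

$$\big|\{x\in[T,T+1]:|f(x)-v|\le\eta\}\big|\le(Le^{|T|})^C\,(\eta\,w(T))^\theta. \tag{8}$$

Consequently,

$$P_1\big(|f(X)-v|\,w(X)\le\eta\big)\le e^{C\sqrt L}\eta^\theta+e^{-L^{0.9}/3}. \tag{9}$$

**Proof.** *Step 1: a function with the sign of $\mu$.* Let

$$E=\{x\in(-A,A)\setminus\{0\}:f'(f-s)<0\}.$$

On each component, $|f-s|$ is decreasing. The left endpoint is therefore $-A$, $0$, or a zero of $f'$. Mark the left endpoints and apply Lemma 3 to $g=-z^2(z+A)f'$. The resulting $\Phi$ satisfies $\Phi\mu\ge0$ almost everywhere on $[-A,A]$.

Take the set in Lemma 2 where $|f'|\ge1/4$, and remove the points with $|x|<L^{-2}$ or $|R|<L^{-6}$. This leaves a set $V\subset[-1,1]$ of measure at least $c/L$ on which $\Phi\mu\ge L^{-C}$. Together with (7), this gives a constant $C_0$ such that

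$$\sqrt\lambda\|\Phi\|\le L^{C_0},\qquad\int_{V'}\Phi\mu\ge L^{-C_0}\quad\text{if }V'\subset V,\ |V'|\ge|V|/2. \tag{10}$$

Taking $\phi=\Phi$ in (6) proves that $\lambda\|f\|^2\ge L^{-C}$. Lemmas 1 and 3, with $\rho=L^{-1/2}$, also give

$$|\Phi(z)|w(x)\le L^Ce^{C\sqrt L|y|}\qquad(|x|\le A,\ |y|\le\sqrt L/2). \tag{11}$$

*Step 2: $\Phi$ cannot be very flat.* Fix an integer $k>20C_0$. Let $|x_0|\le L^{0.45}+1$ and $\Lambda=Le^{|x_0|}$. We claim that

$$w(x_0)\max_{0\le j<2k}|\Phi^{(j)}(x_0)|\ge\Lambda^{-C}. \tag{12}$$

Suppose the left side is at most $\rho^{2k+1}$, where $0<\rho\le L^{-2}$. It suffices to show that $\rho\ge\Lambda^{-C}$.

Put $e_0(z)=\exp\{x_0(z-x_0)-\gamma(z-x_0)^2\}$. Then

$$e_0(x)|\mu(x)|\le Ce^{2|x_0|}w(x_0)e^{-\gamma(x-x_0)^2}. \tag{13}$$

Let $\Pi$ be the Taylor polynomial of $\Phi/e_0$ at $x_0$ of degree $2k-1$. Its coefficients are bounded by $\Lambda^C\rho^{2k+1}/w(x_0)$. Define the entire function

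$$\phi=(\Phi-\Pi e_0)/(z-x_0)^{2k}.$$

For small fixed $c_1$, both $|\Phi|$ and $|\Pi e_0|$ are at most $\lambda^{-1/4}$ on the circle $|z-x_0|=c_1\sqrt L$. For $\Phi$ this follows from (11). The maximum principle gives $|\phi|\le\lambda^{-1/4}$ inside the circle. Outside it, use (10) and $\|\Pi e_0\|\le\exp(CL^{0.9})$. By (5) and (6),

$$\int\phi\mu\le C\sqrt\lambda\|\phi\|\le CL^{C_0-k}.$$

We bound the same integral from below in four parts.

- On $[-A,A]\cap\{|x-x_0|>\rho\}$, the term $\Phi\mu/(x-x_0)^{2k}$ is nonnegative. By (10), it contributes at least $cL^{-C_0-0.9k}$.
- On the same set, the term containing $\Pi e_0$ contributes at most $\Lambda^C\rho$ in modulus, by (13).
- On $|x-x_0|\le\rho$, the maximum principle with radius $L^{-1/2}$ gives $|\phi|\le\Lambda^C/w(x_0)$. The contribution is again at most $\Lambda^C\rho$ in modulus.
- The region $|x|>A$ contributes at most $\lambda$ in modulus.

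Since $C_0-k<-C_0-0.9k$, we obtain $\rho\ge\Lambda^{-C}$. This proves (12).

*Step 3: return to $f$.* For $\rho\le L^{-1/2}$, Cauchy's estimate, (12) and claim 2 of Lemma 3 give

$$w(x_0)\max_{|z-x_0|\le2\rho}|f'(z)|\ge\Lambda^{-C}\rho^{2k+2}.$$

By Taylor's formula and Lemma 1, the left side is at most

$$Cw(x_0)\max_{1\le j\le2k+3}|f^{(j)}(x_0)|+L^C\rho^{2k+3}.$$

Taking $\rho$ to be a sufficiently large negative power of $\Lambda$ shows that the maximum is at least $\Lambda^{-C}/w(x_0)$.

By Lemma 1, we can now divide $[T,T+1]$ into $(Le^{|T|})^C$ intervals, on each of which some $|f^{(j)}|$ with $1\le j\le 2k+3$ is at least $(Le^{|T|})^{-C}/w(T)$. The sublevel set inequality states that if $|f^{(j)}|\ge b_0$ on an interval, then $\{|f-v|\le\eta\}$ has measure at most $C_j(\eta/b_0)^{1/j}$ there (Carbery et al., 1999). This proves (8). Summing over unit intervals and bounding the normal tail gives (9). ■

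**Lemma 5** For $1\le T\le L^{0.45}$, each of $\{f<1\}$ and $\{f>1\}$ has measure at least $ce^{-3T}$ in $[T,T+1]$.

**Proof.** Let $x_0=T+1/2$ and $j=\lceil C_1T\rceil$. With $e_0$ as above, put

$$\phi(x)=e_0(x)\Big(\frac{\sin6(x-x_0)}{6(x-x_0)}\Big)^{2j}\ge0.$$

By (5), $\|\phi\|\le e^{CT^2}$, so $|\int\phi\mu|\le\lambda^{1/3}$. If one sign of $\mu$ occupies measure $\ell$ in $[T,T+1]$, then (13) gives

$$\Big|\int\phi\mu\Big|\ge w(x_0)\{cj^{-1/2}-Ce^{2T}(\ell+9^{-j})\},$$

with constants independent of $j$. For large fixed $C_1$, this forces $\ell\ge ce^{-3T}$. ■

## Appendix B. Stability and the Learning Curve

Call $\tilde f$ an *$\epsilon$-solution* if $J(\tilde f)\le J(f)+\epsilon$ and, up to an additive constant, $\tilde f$ is the integral of $\mathcal K(\cdot,t)$ against a signed measure of total variation at most $1/\lambda$. By (6), the minimizer for any admissible weight has this form.

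**Lemma 6** If $\lambda\le\epsilon\le1$ and $\tilde f$ is an $\epsilon$-solution, then $|\tilde f-f|w\le e^{C\sqrt L}\epsilon^\theta$ on $[-A,A]$, and

$$P_1\big(\operatorname{sign}\tilde f(X)\ne\operatorname{sign}f(X)\big)\le e^{C\sqrt L}\epsilon^\theta+2e^{-L^{0.9}/3}.$$

**Proof.** The second claim follows from the first and (9), after decreasing $\theta$. For the first, let $\lesssim$ denote inequality up to a factor $e^{C\sqrt L}$. By Lemma 1 we may assume $\epsilon\le e^{-\sqrt L}$. Put $g=\tilde f-f$ and $\ell=\sqrt\epsilon$. By (6),

$$J(\tilde f)-J(f)=\lambda\|g\|^2+\sum_\pm\int p_\pm|\tilde f\mp1|\,1\{(\tilde f\mp1)(f\mp1)<0\}\le\ell^2. \tag{14}$$

Partition $[-A,A]$ into cells with lengths in $[\ell/2,\ell]$. Include the integers as nodes. Unless $g$ is constant, choose the other nodes to avoid the zeros of $g'$. On each cell, let $\sigma$ be a sign taken by $\mu$ on at least half the cell. By Lemma 2, $\sigma$ has at most $CL$ sign changes and differs from $\operatorname{sign}\mu$ on at most $CL$ cells.

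Suppose $\sigma$ changes sign at $x_0\ne0$. Within distance $\ell$ of $x_0$, each sign of $f-s$ occupies measure at least $\ell/4$. Thus $f-s$ vanishes somewhere there. By (14), each inequality $\pm(\tilde f-s)w\le C\ell$ also holds somewhere there. Lemma 1 gives

$$|g(x_0)|w(x_0)\le CL\ell. \tag{15}$$

By Lemma 5, there is such a point in $[1,2]$. It therefore suffices to prove

$$\int_{-A}^A|g'|w\lesssim\ell^{1/18}. \tag{16}$$

Assume $g$ is nonconstant, and let $g_1=g'\sin^2\pi z$. We first check that $\sqrt\lambda\|g_1\|\lesssim\ell$ by splitting the integral in (5). On a strip $|y|\le C\sqrt L$, use (14) and the bound $|g'(z)|^2\le C\iint_{|z'-z|\le1}|g-b_g|^2$, where $b_g$ is the intercept. Outside a sufficiently wide strip of this form, each $\partial_z\mathcal K(z,t)\sin^2\pi z$ has weighted norm at most $\lambda^2$. The representation of $g$ by a measure then bounds the remaining part.

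Between each pair of consecutive integers, consider the maximal open intervals on which $g'\sigma<0$ almost everywhere. None contains a sign change of $\sigma$, so $g$ is monotone on each. If such an interval has an endpoint where $g_1=0$, mark one such endpoint and include the interval in $E$. Only integers can be marked twice, and $g_1$ has double zeros there.

Let $E'$ be the union of the remaining intervals. Both endpoints of each satisfy (15), so monotonicity gives $\int_{E'}|g_1|w\lesssim\ell$.

Lemma 3 yields $\Phi=g_1R$ with $\Phi\sigma\ge0$ almost everywhere on $[-A,A]\setminus E'$. Also $|\Phi|w\lesssim1$ on $[-A,A]$, and $|\int\Phi\mu|\lesssim\ell$ by (6). Claim 3 of that lemma, with $t=\ell^{-1/3}$, gives

$$\int_{E'}|\Phi\mu|\lesssim t^2\ell+t^{-1}\lesssim\ell^{1/3}.$$

The cells where $\sigma\ne\operatorname{sign}\mu$ and the region $|x|>A$ each contribute $\lesssim\ell$. Hence $\int_{-A}^A|\Phi\mu|\lesssim\ell^{1/3}$.

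Finally, outside a subset of $[-A,A]$ of measure $CA/t$, we have $|R|\ge t^{-2}$, $\sin^2\pi x\ge t^{-2}$ and $|\mu|\ge cw/t$. Thus

$$\int_{-A}^A|g'|w\lesssim t^5\ell^{1/3}+t^{-1}.$$

Taking $t=\ell^{-1/18}$ proves (16). ■

**Lemma 7** Let $u$ be normalized and $\lambda=\lambda_n$. With probability at least $1-n^{-c}$, both $\hat f$ and $f^*$ are $n^{-c}$-solutions. Consequently,

$$E|D(\hat f)-D(f)|+E|D(f^*)-D(f)|\le e^{-L^{0.9}/4}. \tag{17}$$

**Proof.** Let $\hat J$ be the empirical objective, with unit or exponential weights. For each label, consider the weighted empirical mass of the half-line from $x$ away from the origin. Its expected absolute deviation from the true mass is at most $Cn^{-1/2}(qe^{|x|})^{1/2}$.

Suppose $J(g)\le3$. Then $|g(0)|\le C\sqrt L$ and $|g'|\le C\lambda^{-1/2}$. On $[-A,A]$, combining the latter bound with Lemma 1 gives $|g'|\le CL^{1/2}\lambda^{-1/4}w^{-1/2}$. Write each hinge loss as its value at $0$ plus the integral of its derivative. The weighting changes the penalty by at most $C|\bar G-1|$, where $\bar G$ is the mean weight. Therefore

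$$E\sup_{J(g)\le3}|\hat J(g)-J(g)|\le e^{C\sqrt L}n^{-1/2}\lambda^{-1/4}.$$

Since $a<2$, the supremum is less than $n^{-c}/2$ with the stated probability, for some $0<c<a$.

On this event, suppose an empirical minimizer has $J$-value above $J(f)+n^{-c}$. The segment joining it to $f$ contains a point $g$ with $J(g)=J(f)+n^{-c}$. Convexity gives $\hat J(g)\le\hat J(f)$, a contradiction.

The optimality condition expresses the kernel part of an empirical minimizer as

$$(2\lambda n\bar G)^{-1}\sum_i G_it_iY_i\mathcal K(\cdot,X_i),\qquad 0\le t_i\le1,$$

which has the required form. Lemma 6 now gives (17). ■

**Theorem 1** There is a constant $C$, depending only on $\gamma,a,\lambda_1$, such that for all large $n$ and every $P_u$ of Section 2,

$$(\log n)^{-C}\le D_0-D_{\min}\le C/\log n.$$

**Proof.** We have

$$D(f)-D_{\min}=2\int|p_+-p_-|\,1\{\operatorname{sign}f\ne s\},$$

which is at most $C/L$ by Lemma 2.

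Take $T=C_1\sqrt{\log L}$. In $[T,T+1]$, the set $\{f<1\}$ has measure at least $ce^{-3T}$ by Lemma 5. By (8), the set $\{|f|\le1\}$ has measure at most $(Le^T)^Ce^{-\theta T^2/2}$ there. For large fixed $C_1$, the second bound is less than half the first. Thus $f<-1$ on a set of measure at least $ce^{-3T}$, and

$$L^{-C}\le ce^{-3T}w(T)\le D(f)-D_{\min}\le C/L. \tag{18}$$

Now apply (17). ■

## Appendix C. Coverage of the Perturbation-Resampling Interval

**Theorem 2** Fix $K\ge2$ and any $P_u$ of Section 2, for example $P_1$. Then (3) holds. With cross-validation defined as in Section 2.2, there is an infinite sequence of sample sizes along which

$$P\big(\hat{\mathcal D}-D_0\ge(\log n)^{-C}\big)\to1.$$

Along this sequence, the probability that (2) contains $D_0$ tends to zero for every $\alpha\in(0,1)$.

**Proof.** By Lemmas 2 and 7, with probability tending to one, the signs of $\hat f$ and $f^*$ are constant on each of at most $CL$ intervals partitioning $[-A,A]$. The mass outside is $o(1/n)$. For each label, the empirical masses of intervals, with either kind of weight, deviate uniformly by $O_p(n^{-1/2})$. This proves (3) and its weighted analogue for $f^*$. By (17),

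$$n^{-1/2}W^*=O_p\big(e^{-c(\log n)^{0.9}}\big).$$

Markov's inequality transfers this bound to every fixed conditional quantile. Both endpoints of (2) are therefore within this order of $\hat{\mathcal D}$.

Let $\varrho=K/(K-1)$ and $n_j=\lfloor\varrho^j\rfloor$. Let $\mathcal E_j$ be the excess error of a population minimizer at $\lambda=\lambda_1\varrho^{-aj}$. When $n=n_j$, each cross-validation fit uses $\varrho^{j-1}+O(1)$ observations. A minimizer for a parameter $\lambda(1+O(1/n))$ is an $O(1/n)$-solution for $\lambda$, so Lemma 6 controls the rounding. Given a fit, its held-out error deviates from its true error by $O_p(n^{-1/2})$. Hence (17) gives

$$\hat{\mathcal D}-D_0=\mathcal E_{j-1}-\mathcal E_j+O_p(e^{-cj^{0.9}})\qquad(n=n_j).$$

By (18), $\mathcal E_j\to0$ and $\mathcal E_j\ge j^{-C_1}$ for some $C_1$ and all large $j$. If $\mathcal E_{j-1}-\mathcal E_j<j^{-C_1-2}$ for all large $j$, summation would give $\mathcal E_j<j^{-C_1}$. Thus $\mathcal E_{j-1}-\mathcal E_j\ge j^{-C_1-2}$ infinitely often. Both conclusions hold along the corresponding $n_j$. ■

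## Appendix D. A Lower Bound for All Estimators

Write $\|v\|_{C^r}=\max_{0\le j\le r}\sup_x|v^{(j)}(x)|$. Let $\mathcal U(r,\varepsilon)$ be the set of infinitely differentiable weights with $\|u-1\|_{C^r}\le\varepsilon$.

**Theorem 3** Fix an integer $r\ge0$ and $0<\varepsilon\le1/4$. With $\kappa$ as in (4), put $s_n=n^{-(1-a\kappa)/2-\varepsilon}$. Every sequence of estimators $\tilde D_n$ based on $n$ observations, possibly randomized, satisfies

$$\liminf_{n\to\infty}\ \sup_{u\in\mathcal U(r,\varepsilon)}P_u\big(|\tilde D_n-D_0|\ge s_n\big)\ge\tfrac12. \tag{19}$$

Moreover, there is a single $u\in\mathcal U(r,\varepsilon)$, depending on the sequence, such that

$$\limsup_{n\to\infty}P_u\big(|\tilde D_n-D_0|\ge s_n\big)\ge\tfrac12. \tag{20}$$

The proof uses three lemmas. The first determines how far the oscillation must extend. Put

$$B=\frac{\beta-1}{\beta+1},\qquad m=\Big\lfloor\frac L{\log(1/B)}\Big\rfloor,\qquad x_m=\sqrt{2m/\beta}.$$

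Then $B^m\asymp\lambda$ and $x_m^2/2=\kappa L+O(1)$.

**Lemma 8** Let $I\subset[0,x_m]$ be an interval with $|I|\ge L^{0.4}$, and let $L^{0.52}\le S\le L^{0.6}$. Suppose $N(g)\le C$. Suppose also that $|\nu|\le Cqe^{|x|}$ and $|\int\phi\nu|\le C\sqrt\lambda\|\phi\|$ for all $\phi\in\mathcal H$. If

$$\min\Big(\int_I|g|q,\ \int_I|\nu|/q\Big)\le\exp(-S\sqrt L/|I|),$$

then $|\int g\nu|\le e^{-cS}$.

**Proof.** Let $\psi_k$ be the orthonormal Hermite functions defined by

$$\sum_{k\ge0}\psi_k(x)\frac{z^k}{\sqrt{k!}}=(\beta/\pi)^{1/4}\exp\big(\sqrt{2\beta}\,xz-\beta x^2/2-z^2/2\big). \tag{21}$$

Mehler's formula reads

$$q(x)\mathcal K(x,x')q(x')=c_\gamma\sum_kB^k\psi_k(x)\psi_k(x')$$

for a constant $c_\gamma>0$ (see Rasmussen and Williams, 2006, Section 4.3.1). Thus the functions $(c_\gamma B^k)^{1/2}\psi_k/q$ form an orthonormal basis of $\mathcal H$.

We need two consequences of (21). Integration against $q$ gives a constant multiple of $e^{Bz^2/2}$, so $|\int q\psi_k|\le CB^{k/2}$. Multiplying two copies of (21) and integrating gives

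$$\int\psi_k^2e^{tx}dx=e^{t^2/4\beta}\sum_{j=0}^k\binom kj\frac{(t^2/2\beta)^j}{j!}\le e^{t^2/4\beta+|t|\sqrt{2k/\beta}}.$$

By Cauchy–Schwarz, $\int|\psi_k|e^{|x|}\le Ce^{C\sqrt k}$.

Define $g_k=\int gq\psi_k$ and $\nu_k=\int(\nu/q)\psi_k$. The hypotheses, Lemma 1 and the bound on the intercept yield

$$|g_k|+|\nu_k|\le CLe^{C\sqrt k},\qquad|g_k|\le CB^{(k-m)/2},\qquad|\nu_k|\le CB^{(m-k)/2}. \tag{22}$$

Termwise integration is justified and gives $\int g\nu=\sum g_k\nu_k$.

Let $F$ be whichever of $gq$ and $\nu/q$ has small integral on $I$, and let $F_k$ be its coefficients. We use a rescaled form of the transform of Bargmann (1961):

$$U(z)=\sum_kF_k\,\pi_k\,z^{k-m},\qquad\pi_k=(e^{-m}m^k/k!)^{1/2}.$$

If $F=gq$, consider the annulus $1\le|z|\le B^{-1/4}$. Otherwise consider $B^{1/4}\le|z|\le1$. We have $\pi_k\le1$ for all $k$, and $\pi_k\le e^{-k/2}$ for $k\ge e^2m$. In either case, (22) therefore gives $|U|\le e^{C\sqrt L}$ on the annulus.

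On the unit circle, (21) gives

$$|U(e^{it})|\le C\int|F(x)|e^{-\beta(x-x_m\cos t)^2/2}dx.$$

There is an arc of length at least $c|I|/\sqrt L$ on which $x_m\cos t$ lies in the middle third of $I$. Since $|F|\le CLe^{|x|}$, on this arc

$$|U|\le Ce^{-S\sqrt L/|I|}+e^{C\sqrt L-c|I|^2}\le Ce^{-S\sqrt L/|I|}.$$

The subharmonic function $\log|U|$ is at most its boundary average with respect to harmonic measure (Ransford, 1995). From every point of the middle circle of our fixed annulus, the arc has harmonic measure at least $c|I|/\sqrt L$. Hence $\log|U|\le-cS+C\sqrt L$ on that circle.

Apply Cauchy's formula there, and use $\pi_k\ge\exp(-CL^{0.2})$ for $|k-m|\le S$. For small fixed $c_1$, we get $|F_k|\le e^{-cS}$ whenever $|k-m|\le c_1S$. This bounds the corresponding terms of $\sum g_k\nu_k$. By (22), the other terms total at most $e^{C\sqrt L-cS}$ in modulus. Since $S\ge L^{0.52}$, the lemma follows. ■

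For the next two lemmas, fix $r$ and $\delta\in(0,1)$. Fix also a smooth probability density $\chi$ supported in $[-1,1]$. Let $u$ be normalized, with $3/4\le u\le5/4$. Put $T=L^{0.4}$ and $I=[T,2T]$.

**Lemma 9** There is a smooth $\zeta\ge0$, supported in $[(1-\delta)x_m-1,\,x_m+1]$, with $\|\zeta\|_{C^r}=o(1)$ and the following property. Minimizers $f_0$ and $f_1$ for the weights $u$ and $u+\zeta$ have opposite signs on a subset of $I$ of measure at least $e^{-T^2}$.

**Proof.** Let $\mu_0$ be the function in (6) for $f_0$. By Lemma 4,

$$\int f_0\mu_0=2\lambda\|f_0\|^2\ge L^{-C}.$$

Apply Lemma 8 on $[(1-\delta)x_m,x_m]$ with $S=L^{0.52}$. It shows that $|f_0|q\ge\exp(-CL^{0.52})$ at some point $x_*$ of that interval. By Lemma 1, there is $\rho=\exp(-CL^{0.52})$ such that $|f_0|w\ge\rho$ whenever $|x-x_*|\le\rho$.

Set

$$\tau=\exp(-L^{0.55}),\qquad\zeta(x)=\tau^{r+1}\chi((x-x_*)/\tau),\qquad g=f_1-f_0.$$

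Writing $J_v$ for the objective with weight $v$, we have

$$J_u(f_1)\le J_{u+\zeta}(f_1)\le J_{u+\zeta}(f_0)\le J_u(f_0)+\tau.$$

Lemma 6 gives $|g|w=o(\rho)$ on $[-A,A]$. Near $x_*$ we also have $w\le\lambda^c=o(\rho)$. Thus, on $|x-x_*|\le\rho$, the functions $f_0$ and $f_1$ are both above $1$ or both below $-1$.

Let $\mu_1$ correspond to $f_1$, and decompose

$$\nu=\mu_1-\mu_0=\Delta-\omega,\qquad\Delta=\zeta M_{f_0},\qquad\omega=(u+\zeta)(M_{f_0}-M_{f_1}).$$

Then $\omega g\ge0$, and $\omega=0$ on $|x-x_*|\le\rho$. Moreover,

$$\Big|\int\Delta f_0\Big|\ge c\rho\tau^{r+2}\ge\tau^{r+3}. \tag{23}$$

Suppose, for a contradiction, that $\int_I|\nu|/q\le\exp(-L^{0.7})$. By (6), Lemma 8 applies with $S=L^{0.6}$ and gives

$$\Big|\int\phi\nu\Big|\le N(\phi)\exp(-cL^{0.6})\qquad(\phi\in\mathcal F). \tag{24}$$

For a fixed positive integer $d$, take

$$\phi=g\cdot(x-x_*)^{2d}e^{-x^2/L}.$$

By (5) and (7), $N(\phi)\le L^C$. Therefore

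$$0\le\int\omega\phi=\int\Delta\phi-\int\nu\phi\le\tau^{2d}.$$

Wherever $\omega\ne0$ in $[-A,A]$, the factor multiplying $g$ is at least $c\rho^{2d}$. Hence

$$\int\omega g\le C(\tau/\rho)^{2d}+\lambda\le\tau^d.$$

If $\omega(x)\ne0$, one of $\pm1$ lies between $f_0(x)$ and $f_1(x)$. Splitting according to whether $|g|>\tau^{d/2}$ and using (9), we obtain

$$\int|\omega|\le\tau^{-d/2}\int\omega g+CP_1\big(\min_\pm|f_0(X)\mp1|\le\tau^{d/2}\big)\le\tau^{\theta d/3}.$$

Also $|f_0|\le1+|g|$ wherever $\omega\ne0$. Thus (24) gives

$$\Big|\int\Delta f_0\Big|\le\Big|\int\nu f_0\Big|+\int|\omega|+\int\omega g\le3\tau^{\theta d/3}.$$

For large fixed $d$, this contradicts (23).

We conclude that $\int_I|\nu|/q>\exp(-L^{0.7})$. On $I$ we have $\zeta=0$ and $|\nu|/q\le Ce^{2T}$. Hence $M_{f_0}\ne M_{f_1}$ on a subset of $I$ of measure at least $\exp(-2L^{0.7})$. By (8), the part of $I$ where $|f_0|\le1$ or $|f_1|\le1$ has measure at most $\exp(-cL^{0.8})$. At all remaining points of that subset, the signs are opposite. ■

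The changes of sign in Lemma 9 could cancel in the prediction error. The next lemma excludes this by adding, if necessary, one more small perturbation common to both weights. We write $D_0(v)$ for the target under $P_v$.

**Lemma 10** Let $\lambda=\lambda_n$. For all large $n$, there are weights $v_0,v_1$ such that each $v_i-u$ is smooth and compactly supported, $\|v_i-u\|_{C^r}=o(1)$, and

$$\mathrm{TV}(P_{v_0}^n,P_{v_1}^n)=o(1),\qquad|D_0(v_0)-D_0(v_1)|\ge n^{-\{1-a\kappa(1-\delta)^2\}/2-o(1)}.$$

**Proof.** *Step 1: two nearby solutions.* Let $f_t$ be a minimizer for $u+t\zeta$, where $0\le t\le1$. As in Lemma 9, $f_{t'}$ is a $(t'-t)$-solution for $u+t\zeta$ when $t'>t$. Divide $[0,1]$ into $\lceil e^{CT^2}\rceil$ equal steps. For large fixed $C$, Lemma 6 shows that consecutive solutions differ by at most $1/4$ on $I$.

By Lemma 9, some consecutive pair $f_t,f_{t'}$ has opposite signs on a set $\Sigma\subset I$ with $|\Sigma|\ge e^{-C_1T^2}$. Fix this pair.

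*Step 2: a perturbation that detects the sign change.* Put $\ell=e^{-5T^2}$. By Lemma 1, any fixed derivative of a function with $N(g)\le C$ is bounded by $e^{3T^2}$ on $[T-1,2T+1]$. By (8), we can choose $\eta=e^{-C_2T^2}$ so that

$$Z=\{x\in I:\min(|f_t(x)|,|f_{t'}(x)|)\le\eta\}$$

has measure less than $|\Sigma|\ell/(2T)$.

The image of $\Sigma$ modulo $\ell$ has measure at least $|\Sigma|\ell/(2T)$. Some translate of $\ell\mathbb Z$ therefore meets $\Sigma$ and misses $Z$. At its points $z_j\in I$, define

$$\sigma_j=1\{f_t(z_j)<0\}-1\{f_{t'}(z_j)<0\}.$$

Fix an integer $d\ge3$. The quantities $\ell$ and $\eta$ do not depend on $d$. The sequence $(\sigma_j)$ is not identically zero. It has $d$ consecutive zeros near a point where $|f_t|>1$, and such a point exists by (8). Hence some difference of order $d$ is a nonzero integer. After relabeling,

$$\Big|\sum_{j=0}^d(-1)^j\binom dj\sigma_j\Big|\ge1.$$

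At one of $z_0,\dots,z_d$ the two solutions have opposite signs, so both have modulus at most $1/4$ there. Both therefore have modulus less than $1/2$ throughout $[z_0-\ell,z_d+\ell]$.

Put $\rho=\eta\ell$. Neither solution changes sign within distance $\rho$ of any $z_j$. Define

$$\xi(x)=\rho^{r+1}\sum_{j=0}^d(-1)^j\binom dj\chi\Big(\frac{x-z_j}\rho\Big),\qquad\tilde\zeta(x)=\frac{\xi(x)}{2c_0q(x)\sinh x}.$$

Then $\|\tilde\zeta\|_{C^r}\le C\rho e^{3T^2}=o(1)$, and

$$\Big|\int\xi\,\big(1\{f_t<0\}-1\{f_{t'}<0\}\big)\Big|\ge\rho^{r+2}. \tag{25}$$

For smooth $g$, the usual bound on a difference of order $d$ gives

$$\Big|\int\xi g\Big|\le\ell^d\sup_{[T-1,2T+1]}|g^{(d)}|. \tag{26}$$

*Step 3: this perturbation hardly moves either solution.* Let $v=u+t\zeta+\tilde\zeta$. On the support of $\xi$ we have $M_{f_t}=2c_0q\sinh x$. By (6), the derivative of $J_v$ at $f_t$ in direction $g$ is therefore $-\int\xi g$. Convexity and (26) give

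$$J_v(f_t)-\min J_v\le\ell^{d-1}.$$

The total mass of $v\,dP_1$ differs from one by at most $\lambda^c+|\int\xi\coth x|\le\ell^{d-1}$. Thus $f_t$ is a $C\ell^{d-1}$-solution for the normalized weight. Lemmas 6 and 7 yield

$$D_0(v)=\int|y-\operatorname{sign}f_t(x)|\,v(x)\,dP_1(x,y)+O(\ell^{\theta d/2}).$$

The same formula holds with $t'$ in place of $t$, and with $\tilde\zeta$ omitted. By (25), the two differences

$$D_0(u+t\zeta+\iota\tilde\zeta)-D_0(u+t'\zeta+\iota\tilde\zeta),\qquad\iota\in\{0,1\},$$

differ from each other by at least $2\rho^{r+2}-O(\ell^{\theta d/2})$. Choose $d$ so large that the error term is $o(\rho^{r+2})$. For one value of $\iota$, the difference then has modulus at least $\rho^{r+2}/2=n^{-o(1)}$.

*Step 4: an indistinguishable pair.* Let

$$p_n=P_1\big(X\ge(1-\delta)x_m-1\big)=n^{-a\kappa(1-\delta)^2+o(1)}.$$

Keeping $\iota$ fixed, divide $[t,t']$ into $H=\lceil L\sqrt{np_n}\rceil$ equal steps. For some consecutive weights $v_0,v_1$, the targets differ by at least $n^{-o(1)}/H$. Since $a\kappa<1$, this is the stated separation.

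These weights differ by at most $1/H$, and only on a set of $P_1$-probability at most $p_n$. The chi-squared divergence between $P_{v_0}$ and $P_{v_1}$ is therefore at most $Cp_n/H^2=o(1/n)$. Hence the total variation distance between their $n$-fold products tends to zero. ■

**Proof of Theorem 3.** Choose $\delta$ so small that the separation in Lemma 10 exceeds $4s_n$ for large $n$. We use Le Cam's two-point argument (see Tsybakov, 2009). The events $\{|\tilde D_n-D_0(v_i)|<2s_n\}$, $i=0,1$, are disjoint. Therefore

$$\max_{i=0,1}P_{v_i}\big(|\tilde D_n-D_0(v_i)|\ge2s_n\big)\ge\frac{1-\mathrm{TV}(P_{v_0}^n,P_{v_1}^n)}2=\frac12-o(1). \tag{27}$$

Taking the base weight $u=1$ proves (19).

For (20), start with $u_0=1$ and $n_0=1$. Given $u_{j-1}$, apply Lemma 10 with this base weight and with smoothness $r+j$. For sufficiently large $n_j>n_{j-1}$, normalizing one of the two weights gives a smooth $u_j$ such that

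$$\|u_j-u_{j-1}\|_{C^{r+j}}\le\varepsilon2^{-j}n_{j-1}^{-2}.$$

By (27), we can also arrange that

$$P_{u_j}\big(|\tilde D_{n_j}-D_0(u_j)|\ge2s_{n_j}\big)\ge\tfrac12-\tfrac1j.$$

All these weights lie in $[3/4,5/4]$, so the construction continues indefinitely. They converge with all derivatives to some $u\in\mathcal U(r,\varepsilon)$, and $\sup|u-u_j|\le n_j^{-2}$.

The laws of $n_j+1$ observations under $P_u$ and $P_{u_j}$ differ by at most $C/n_j$ in total variation. At sample size $n_j$, both the probability of any event and the target $D_0$ therefore change by at most $C/n_j=o(s_{n_j})$. This proves (20). ■
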